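# Switching-Uniform Convergence Rates and Noise Tolerance of the Continuous OS-EM System

Claude

*Autonomous unpublished manuscript*

The continuous analog of the ordered-subsets expectation-maximization (OS-EM) algorithm is a switched system of differential equations. It is known to be asymptotically stable for balanced subsets and consistent projections with a unique positive solution. We prove error bounds whose constants do not depend on the switching signal, which need only be measurable. The subsets are either balanced or compensated by a standard rescaling. Time is counted in rounds, in each of which every subset is active for a total of at least one time unit. For consistent projections, the error after $N$ rounds of any length is $O(1/N)$, and it is exponentially small if a positive solution exists. Suppose next that the nonnegative solution is unique, possibly with zero pixels, that the noise is at most $\varepsilon$, and that the rounds have length at most $L$. If $\varepsilon+L\varepsilon^2$ is small, the error is $O(1/N+\varepsilon+L\varepsilon^2)$, and in general none of the three terms can be improved in order. The bounds also hold for the power-based OS-EM iteration with powers at most one and, for initial images close to a solution, with powers at most a fixed number less than two.

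## 1. Introduction

Iterative reconstruction in computed tomography often relies on the maximum-likelihood expectation-maximization (ML-EM) algorithm [1], accelerated by ordered subsets [2] and by a power applied to the update factor [3]. Tateishi, Yamaguchi, Abou Al-Ola, and Yoshinaga [4] identified the resulting method as the multiplicative Euler scheme of a switched differential equation, called the continuous-time image reconstruction (CIR) system. Their main result [4, Theorem 2] gives asymptotic stability by means of a common Lyapunov function of Kullback-Leibler (KL) type. It assumes exact projections, a unique solution without zero pixels, and a generalized subset balance, and it gives no rate.

More is known about related iterations. Byrne [5, 6] showed that a rescaled cyclic OS-EM converges on consistent problems without balance. Haltmeier, Leitão, and Resmerita [7] studied cyclic OS-EM as a regularization method for noisy data. For ML-EM, the objective error is $O(1/k)$ after $k$ steps; see [8] and its references. Kostic and Salzo [9] obtained linear rates for greedy and random Bregman projections. For solutions with zero entries, the closest result that we know is due to Wang [10]. He proved the sharp marginal error $O(1/k)$ for the Sinkhorn algorithm, which is OS-EM with two special subsets used alternately. Rates for general switched systems with weak Lyapunov functions and a dwell time are given in [11].

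In this paper, we allow any number of subsets and any measurable switching signal, with no dwell time. Let $N(t)$ be the number of rounds completed by time $t$. For consistent projections, Theorem 6 bounds the error by $C/(1+N(t))$, with one constant for all signals and without uniqueness or positivity of the solution. Theorem 7 treats inconsistent projections. If the exact data determine a unique nonnegative image $e$, the noise is at most $\varepsilon$, the rounds have length at most $L$, and $\varepsilon+L\varepsilon^2$ is small, then

$$\|x(t)-e\|\le C\left(\frac1{1+N(t)}+\varepsilon+L\varepsilon^2\right).$$

The constants depend on the exact problem and the initial image. Under subset balance, these are statements about the vector fields of [4] themselves. Otherwise, we rescale the fields as Byrne does. Section 5 shows that all three terms are needed.

The Euclidean precedents concern orthogonal projections applied in arbitrary order. For subspaces, the displacement is controlled by the loss of norm [12], and orbits have finite length [13]. For inconsistent affine subspaces, orbits are bounded [14, 15]. Those results do not apply here, because the KL geometry degenerates at zero pixels and the EM field has a second-order drift. Our main tool is a modified Lyapunov function that is flattened, on two different scales, near the solution sets of all subfamilies of subsets. The idea of making level sets flat near an arrangement of subspaces also appears in Craciun's work on toric differential inclusions [16].

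## 2. System Description

Let $A\in R_+^{I\times J}$ have no zero row or column, and let $y\in R_{++}^I$ be the exact projection. Here $R_+$ and $R_{++}$ are the nonnegative and positive reals. We assume that the compact set

$$S:=\{e\in R_+^J: Ae=y\}$$

is nonempty. Let $P$ be the set of pixels that are positive in some element of $S$, and let $Z$ be its complement. By convexity, some $e^\circ\in S$ has support $P$. The measured projection $\tilde y(t)$ is a measurable function of time, typically constant, with

$$\|\tilde y(t)-y\|\le\varepsilon\le\tfrac12\min_i y_i .$$

Norms are Euclidean unless marked otherwise.

The rows are partitioned into nonempty subsets $B^1,\dots,B^M$. A superscript $m$ on $A$ or on a vector in $R^I$ selects the rows in $B^m$, and a superscript $F\subseteq\{1,\dots,M\}$ selects those in $\bigcup_{m\in F}B^m$. Subscripts $P$ and $Z$ select pixels. Put

$$a_j:=\sum_{i=1}^IA_{ij},\qquad a_j^m:=\sum_{i\in B^m}A_{ij},\qquad \kappa_j^m:=\delta^m a_j^m/a_j,\qquad\Lambda:=\operatorname{diag}(1/a_j),$$

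where the $\delta^m>0$ are fixed so that all $\kappa_j^m\le1$. The generalized subset balance of [4, 6] says precisely that one can take $\kappa_j^m\equiv1$. For $x\in R_{++}^J$, define

$$w_i:=\log\frac{\tilde y_i}{(Ax)_i},\qquad R_j^m:=\sum_{i\in B^m}\frac{A_{ij}}{a_j^m}\exp(w_i),\qquad f_j^m:=\kappa_j^m\log R_j^m,$$

with $R_j^m:=1$ if $a_j^m=0$. Given a measurable signal $\sigma:[0,\infty)\to\{1,\dots,M\}$, we study

$$\frac{dx_j}{dt}=x_jf_j^{\sigma(t)},\qquad x(0)=x^0\in R_{++}^J. \tag{1}$$

For $\kappa_j^m\equiv1$, constant data, and cyclic $\sigma$, this is the CIR system of [4]. Its multiplicative Euler step is

$$x_j'=x_j\exp(hf_j^m). \tag{2}$$

We treat (1) and (2) together. A *trajectory* is either a solution of (1), in which case $\mathbb T:=[0,\infty)$, or a sequence of steps (2) with arbitrary subsets and sizes $0<h_n\le1$, $\sum_nh_n=\infty$. In the second case, $t_n:=\sum_{l<n}h_l$, $\mathbb T:=\{t_n\}$, and $x,\sigma,\tilde y$ are held constant on each $[t_n,t_{n+1})$. Endpoints of time intervals always belong to $\mathbb T$. In both cases,

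$$\log x(t)-\log x(s)=\int_s^tf^{\sigma(\tau)}\,d\tau, \tag{3}$$

with the logarithm taken elementwise.

Let $T_0:=0$. Let $T_{k+1}$ be the first $t\in\mathbb T$ such that every subset is active for a total time of at least one in $[T_k,t]$, or $\infty$ if there is none. The finite intervals $[T_k,T_{k+1}]$ are the *rounds*, and $N(t):=\max\{k:T_k\le t\}$. For cyclic switching, the rounds have bounded length.

With $\mathrm{KL}(\alpha,\beta)=\alpha\log(\alpha/\beta)+\beta-\alpha$, summed over the elements for vectors, the Lyapunov function of [4] centered at $p\in R_+^J$ is

$$V_p(x):=\sum_{j=1}^Ja_j\,\mathrm{KL}(p_j,x_j)=V_p^P(x)+V_p^Z(x),$$

where the two parts are the sums over $P$ and $Z$. We use the elementary bounds

$$(\sqrt\alpha-\sqrt\beta)^2\le \mathrm{KL}(\alpha,\beta)\le(\alpha-\beta)^2/\beta. \tag{4}$$

Finally, let

$$r(t):=\|w^{\sigma(t)}(t)\|,\qquad D(s,t):=\int_s^tr^2\,d\tau,\qquad d(t):=\operatorname{dist}(x(t),S).$$

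Positive constants $c,C$ may change from line to line. They depend only on $A$, $y$, the partition, the $\delta^m$, and $x^0$. They never depend on the signal, the step sizes, or the noise.

## 3. Theoretical Results

We begin with positivity and with a rule for integrating one-step inequalities.

**Proposition 1.** *Every trajectory is defined and positive for all $t\ge0$. Let $G$ be locally Lipschitz on $R_{++}^J$, and let $\phi$ be integrable. Suppose that, for all $\tau\in[s,t)$ and $0<h\le1$, the step (2) from $x(\tau)$ with subset $\sigma(\tau)$ and data $\tilde y(\tau)$ increases $G$ by at most $h\phi(\tau)$. Then $G(x(t))-G(x(s))\le\int_s^t\phi$.*

*Proof.* Each $f^m$ is 1-Lipschitz in $\log x$ for the maximum norm, so (1) has a unique global Carathéodory solution in these coordinates. At almost every time, the derivative of $G(x(\tau))$ is the limit of $(G(x')-G(x))/h$ as $h\to0$. In the discrete case, we sum over the steps. $\square$

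The next inequality is the usual EM estimate (compare [4, 5, 7]) with the noise term retained.

**Lemma 2.** *For $e\in S$ and $0<h\le1$, the step (2) satisfies*

$$V_e(x')-V_e(x)\le h\delta^m\left[-\mathrm{KL}(\tilde y^m,A^mx)+(\tilde y^m-y^m)^\top w^m\right]. \tag{5}$$

*Proof.* Since $R^\alpha-1\le\alpha(R-1)$ for $0\le\alpha\le1$, the left side is at most

$$h\delta^m\sum_ja_j^m\left[x_j(R_j^m-1)-e_j\log R_j^m\right].$$

By Jensen's inequality, this is at most $h\delta^m\sum_{i\in B^m}[\tilde y_i-(Ax)_i-y_iw_i]$, which is the right side. $\square$

Fix $v>0$ with $v\ge2V_{e^\circ}(x^0)$, and let $\Omega:=\{x\in R_{++}^J:V_{e^\circ}(x)\le v\}$. On $\Omega$, all pixels are bounded and $x_j\ge c_0>0$ for $j\in P$. Hence $Ax$ lies in a compact subset of $R_{++}^I$. On any such subset, $r=\|w^m\|$ is comparable to $\|A^mx-\tilde y^m\|$, and Taylor's formula and (5) give

$$f^m=\delta^m\Lambda A^{m\top}w^m+g,\qquad\|g\|\le Cr^2,\qquad\|f^m\|\le Cr, \tag{6}$$

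$$V_e(x')-V_e(x)\le h(-cr^2+C\varepsilon r). \tag{7}$$

Therefore, if the trajectory lies in $\Omega$ on $[s,t)$, then

$$V_e(x(t))+cD(s,t)\le V_e(x(s))+C\varepsilon^2(t-s)\qquad(e\in S). \tag{8}$$

By (4), uniformly for $x\in\Omega$ and $e\in S$,

$$V_e^P(x)\asymp\|x_P-e_P\|^2,\qquad V_e^Z(x)\asymp\|x_Z\|,\qquad c\|x-e\|^2\le V_e(x)\le C\|x-e\|, \tag{9}$$

where $\asymp$ means comparability up to constants.

We use two published results. Hoffman's bound [17] states that $\operatorname{dist}(x,S)\le C\|Ax-y\|$ for all $x\in R_+^J$. The theorem of Stewart [18] and Todd [19] states that, for a matrix $B$ of full row rank, $\|\Delta B^\top(B\Delta B^\top)^{-1}\|$ is bounded over all positive diagonal matrices $\Delta$. After dependent rows are deleted, it yields

$$\|u\|\le C\|A^Fu\|\qquad\text{for all }u\in\operatorname{range}(\Delta A^{F\top}), \tag{10}$$

with $C$ independent of $\Delta$ and $F$.

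The following lemma shows that a trajectory cannot travel far by means of small residuals alone.

**Lemma 3.** *Let the trajectory lie in $\Omega$ on $[s,t]$, let $\eta\ge0$, and put*

$$Q:=\eta+\varepsilon+\int_s^tr\,1_{\{r>\eta\}}\,d\tau+D(s,t).$$

*Then $x([s,t])$ has diameter at most $CQ$. If $[s,t]$ is a round, then also $d\le CQ$ on $[s,t]$. Both bounds hold with $Q$ replaced by $\varepsilon+\sqrt{D(s,t)}$.*

*Proof.* Call a time *quiet* if $r\le\eta$. For $[s',t']\subseteq[s,t]$, let $F$ be the set of values of $\sigma$ at quiet times in the open interval $(s',t')$. We prove $\|x(t')-x(s')\|\le CQ$ by induction on $|F|\le M$.

By (3) and (6), $\log x(t')-\log x(s')$ is within $CQ$ of $\operatorname{range}(\Lambda A^{F\top})$. By the mean value theorem, $x(t')-x(s')$ is obtained from this vector by a positive diagonal matrix with entries bounded above. Thus (10) gives

$$\|x(t')-x(s')\|\le CQ+C\|A^F(x(t')-x(s'))\|. \tag{11}$$

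This settles the case $F=\emptyset$.

For $m\in F$, let $t^-$ and $t^+$ be the infimum and supremum of the quiet times in $(s',t')$ at which $\sigma=m$. Then $\|A^mx(t^\pm)-y^m\|\le C(\eta+\varepsilon)$. For (1), this follows from continuity. For (2), $t^-$ begins a quiet step and $t^+$ ends one, and a quiet step moves $x$ by at most $C\eta$. The intervals $(s',t^-)$ and $(t^+,t')$ contain no quiet time with $\sigma=m$, so the induction hypothesis applies to both. Hence $\|A^m(x(t')-x(s'))\|\le CQ$ for each $m\in F$, and (11) completes the induction.

In a round, each $m$ is active on a set of measure at least one. At some time in this set, $r\le Q$, since otherwise the integral in $Q$ would exceed $Q$. The diameter bound now gives $\|Ax-y\|\le CQ$ on the whole round, and Hoffman's bound gives $d\le CQ$.

Finally, $\eta=\sqrt D$ gives $Q\le\varepsilon+2\sqrt D+D$. This proves the last assertion for $D\le1$. For $D>1$, it follows from the boundedness of $\Omega$. $\square$

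The noise term in (8) accumulates with time. The next lemma replaces it by a small term that does not accumulate and a small multiple of $D$. Let $E\subseteq S$ be the compact set of solutions with $e_j\ge c_0/2$ for all $j\in P$. It contains $e^\circ$, which lies in the closure of $\Omega$.

**Lemma 4.** *For each $\theta\in(0,1)$, there is $\gamma\in(0,\theta)$, depending only on $\theta$ and on the quantities allowed in the constants, such that the following statements hold for $e\in E$ and $0<\rho\le\gamma$. The constants $c,C$ do not depend on $\theta$.*

*(a) If $\varepsilon\le\gamma\rho$ and $\|x-e\|\le\rho$ on $[s,t)$, then*

$$V_e(x(t))+c\int_s^tr^21_{\{r>\theta\rho\}}\,d\tau\le V_e(x(s))+\theta\rho^q+C\rho D(s,t), \tag{12}$$

*where $q=1$ if $Z\ne\emptyset$ and $q=2$ if $Z=\emptyset$.*

*(b) If $\varepsilon+\|x_Z\|\le\gamma\rho$ and $\|x_P-e_P\|\le\rho$ on $[s,t)$, then (12) holds with $V_e^P$ in place of $V_e$ and with $q=2$.*

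*Proof.* For small $\gamma$, the hypotheses keep $x_P$ and $Ax$ in fixed compact sets of positive vectors, so (6) and (7) are available.

Part (b) follows from (a). Indeed, $x_P$ is a trajectory for the matrix $A_P$, the same $\delta^m$, and the measured data $\tilde y_i(A_Px_P)_i/(Ax)_i$. This reduced problem has the positive solution $e_P$ and the same $w$, $r$, and $D$. Its noise on $[s,t)$ is at most $C(\varepsilon+\|x_Z\|)$, so it suffices to decrease $\gamma$. We now prove (a).

*Step 1: The modified Lyapunov function.* For each $F$, define the subspace

$$H_F:=\{z\in R^Z:A_Z^Fz\in\operatorname{range}A_P^F\}.$$

Since $y^F\in\operatorname{range}A_P^F$, every $p$ satisfies

$$\operatorname{dist}(p_Z,H_F)\le C\|A^Fp-y^F\|. \tag{13}$$

We need the following compactness fact.

(∗) For each $\alpha>0$, there is $\lambda>0$ with this property: if $z\in R_{++}^Z$ and $\|z\|\le2\rho$, then some $z'\in R_+^Z$ satisfies $V^Z_{z'}(z)\le\alpha\rho$ and lies in every $H_F$ with $\operatorname{dist}(z,H_F)\le\lambda\rho$.

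By homogeneity, we may take $\rho=1$. If there were counterexamples $z_n$ with $\lambda=1/n$, a subsequence would have a fixed family of nearby subspaces and a limit $z'$. This limit lies in all those subspaces, and $V^Z_{z'}(z_n)\to0$, a contradiction.

For $p\in R_+^J$, put

$$F(p):=\{m:A^mp=y^m\},\qquad k(p):=|F(p)|,\qquad l(p):=\#\{F:p_Z\in H_F\}.$$

Choose positive numbers

$$\alpha_0<\beta_{0,0}<\dots<\beta_{0,M}<\alpha_1<\beta_{1,0}<\dots<\beta_{2^M,M}<\theta$$

from right to left, each sufficiently small in terms of its right neighbor as required below. Then choose $\gamma\le\alpha_0^2$ sufficiently small. No constant $C$ in this proof depends on these choices. Define

$$\pi(p):=\alpha_{l(p)}^2\rho^q+\beta_{l(p),k(p)}^2\rho^2,\qquad \Phi(x):=V_e(x)+\max_{p\in R_+^J}\left[\pi(p)-V_p(x)\right].$$

The functions $k$ and $l$, and hence $\pi$, are upper semicontinuous, and $V_p(x)$ is continuous and coercive in $p$. So the maximum is attained, and

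$$V_e\le\Phi\le V_e+\theta\rho^q.$$

Each $V_e-V_p$ is affine in $\log x$. Thus $\Phi$ is convex in $\log x$ and locally Lipschitz. By Proposition 1, it suffices to prove that every step (2) from a point with $\|x-e\|\le\rho$ satisfies

$$\Phi(x')-\Phi(x)\le h\left(-cr^21_{\{r>\theta\rho\}}+C\rho r^2\right). \tag{14}$$

*Step 2: Location of the maximizer.* We have $r\le C\rho$, $\|x'-x\|\le Cr$, and $\|x_Z'-x_Z\|\le C\rho^2$. In particular, $\|x_Z'\|\le2\rho$. Let $p$ attain the maximum at $x'$, and write $l=l(p)$, $k=k(p)$, $\alpha=\alpha_l$, and $\beta=\beta_{l,k}$.

Comparison of $p$ with $(x_P',p_Z)$ gives $V_p^P(x')\le\beta^2\rho^2$. If $Z\ne\emptyset$, comparison with $x'$ gives $V_p^Z(x')\le\pi(p)\le2\alpha^2\rho$. By (4),

$$\|p-x'\|+\|p_Z-x_Z\|\le C\beta\rho. \tag{15}$$

*Step 3: Large residuals.* Let $\varphi:=\max\{\beta^2\rho^2-V_p^P,0\}$. Testing the maximum at $x$ with $p$ and with $(x_P,p_Z)$ gives

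$$\Phi(x)\ge V_e(x)+\alpha^2\rho^q-V_p^Z(x)+\varphi(x),$$

and the same relation is an equality at $x'$.

The derivative of $V_p$ with respect to $\log x_j$ is $a_j(x_j-p_j)$. By (4), $\varphi$ is therefore $C\beta\rho$-Lipschitz in $\log x$. By convexity in $\log x$ and (15), we also have $V_p^Z(x)-V_p^Z(x')\le Ch\beta\rho r$. With (7) and $\varepsilon\le\beta\rho$, this yields

$$\Phi(x')-\Phi(x)\le h(-cr^2+C\beta\rho r).$$

Hence there is a constant $C_1$ such that (14) holds whenever $r\ge C_1\beta\rho$.

*Step 4: Small residuals.* Let $r<C_1\beta\rho$. Our choices ensure that $r\le\theta\rho$. We claim that $m\in F(p)$. Suppose not, and put $F:=F(p)\cup\{m\}$. By (15), $\|A^Fp-y^F\|\le C\beta\rho$.

If $p_Z\in H_F$, then $A^Fp-y^F\in\operatorname{range}A_P^F$. Changing $p_P$ by at most $C\beta\rho$ gives a point $p'$ with $A^Fp'=y^F$. It is nonnegative, because $p'_P$ is within $C\rho$ of $e_P$. Moreover, $l(p')=l$, $k(p')\ge k+1$, and $V_{p'}^P(x')\le C\beta^2\rho^2$. Since $\beta_{l,k+1}^2>(1+C)\beta^2$, this contradicts the maximality of $p$.

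If $p_Z\notin H_F$, then $q=1$ and $l<2^M$. By (13) and (15), $x_Z'$ is within $C\beta\rho$ of $H_F$ and of all $l$ subspaces containing $p_Z$. Since $\beta_{l,M}$ is small in terms of $\alpha_{l+1}$, (∗) provides $z'\ge0$ in all these subspaces with $V^Z_{z'}(x'_Z)\le\frac12\alpha_{l+1}^2\rho$. The competitor $(x_P',z')$ then has value at least $\frac12\alpha_{l+1}^2\rho>2\alpha^2\rho\ge\pi(p)$, again a contradiction.

Thus $A^m(p-e)=0$. Test the maximum at $x$ with $p$. The first-order term in (6) cancels, and we obtain

$$\Phi(x')-\Phi(x)\le h\sum_ja_j(p_j-e_j)f_j^m=h\sum_ja_j(p_j-e_j)g_j\le Ch\rho r^2.$$

This proves (14). $\square$

At a solution with zero pixels, the monotonicity of $V_e$ bounds later errors only by the square root of the present error. Lemma 4 gives a linear bound.

**Lemma 5.** *If $e\in E$ and the trajectory lies in $\Omega$ on $[s,t]$, then*

$$\|x(t)-e\|\le C_2\left(\|x(s)-e\|+\varepsilon+\varepsilon^2(t-s)\right). \tag{16}$$

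*Proof.* Let $b>0$ be any upper bound for the expression in parentheses. By (8) and (9), $D(s,t)\le Cb$ and $\varepsilon+\|x_Z\|\le Cb$ on $[s,t]$. Choose $c_1\in(0,1)$ with $V_e^P\ge c_1\|x_P-e_P\|^2$ on $\Omega$, and take $\theta=c_1/4$ in Lemma 4. Put $\rho=Kb$, with a constant $K$ so large that

$$\varepsilon+\|x_Z\|\le\gamma\rho\ \text{ on }[s,t],\qquad V_e^P(x(s))+C\rho D(s,t)\le c_1\rho^2/2,$$

where $C$ is the constant of (12).

If $\rho>\gamma$, then (16) follows from the boundedness of $\Omega$. Otherwise, at a first time with $\|x_P-e_P\|\ge\rho$, Lemma 4(b) would give $c_1\rho^2\le\frac34c_1\rho^2$. So no such time exists, and (16) follows. $\square$

We can now prove the two main results. Write

$$\psi(N):=\begin{cases}\exp(-cN)&\text{if }S\text{ contains a positive vector},\\ 1/(1+N)&\text{otherwise.}\end{cases}$$

**Theorem 6.** *Let $\varepsilon=0$. Under every switching signal, the trajectory has a limit $x^\infty$, and $A^mx^\infty=y^m$ for every subset that is active for an infinite total time. With constants independent of the signal and the step sizes,*

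$$\|x(t)-x(s)\|\le C\,d(s)\qquad(t\ge s), \tag{17}$$

$$\|x(t)-x^\infty\|+d(t)\le C\,\psi(N(t))\qquad(t\ge0). \tag{18}$$

*In particular, $\mathrm{KL}(y,Ax(t))\le C\psi(N(t))^2$.*

*Proof.* By Lemma 2, the trajectory stays in $\Omega$, and (8) gives $D(0,\infty)<\infty$. Lemma 3 gives $\|x(t)-x(s)\|\le C\sqrt{D(s,\infty)}$, so the limit exists. If $A^mx^\infty\ne y^m$, then $r$ is bounded below at all late times with $\sigma=m$. These times therefore have finite measure.

If $d(s)\le c_0/2$, the solution nearest to $x(s)$ belongs to $E$, and (17) follows from Lemma 5. Otherwise, it follows from boundedness.

Put $d_k:=d(T_k)$ and $U_k:=\min_{e\in S}V_e(x(T_k))$. For every round, (8) and Lemma 3 give

$$U_{k+1}\le U_k-cd_k^2. \tag{19}$$

Let $N=N(t)\ge1$, the case $N=0$ being trivial. If $Z=\emptyset$, then $U_k\le Cd_k^2$ by (9). So $U_k$ decreases geometrically, and $d_{N-1}\le C\exp(-cN)$ by (19).

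In general, $U_k\le Cd_k$, and we finish with the recursion and averaging argument used for the Sinkhorn algorithm in [10]. From $U_{k+1}\le U_k-cU_k^2$ we get $U_k\le C/(1+k)$, and hence

$$\sum_{k=\lfloor N/2\rfloor}^{N-1}d_k^2\le C/N .$$

Thus $d_k\le C/N$ for some $k<N$.

In either case, (17) confines the trajectory after some $T_k\le t$ to a ball of radius $C\psi(N)$ around a solution. This proves (18). The last assertion follows from (4). $\square$

For a unique positive solution, balanced subsets, and cyclic switching, Theorem 6 gives the asymptotic stability of [4, Theorem 2] with an exponential rate. We next admit noise.

**Theorem 7.** *Suppose that $S=\{e\}$, where $e$ may have zero pixels. There are constants $\nu_0,C>0$, independent of the signal, the step sizes, the noise, and $L$, with the following property. If all $T_k$ are finite, $T_{k+1}-T_k\le L$ for all $k$, and $\varepsilon+L\varepsilon^2\le\nu_0$, then*

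$$\|x(t)-e\|\le C\left(\psi(N(t))+\varepsilon+L\varepsilon^2\right)\qquad(t\ge0). \tag{20}$$

*Proof.* Put $\nu:=\varepsilon+L\varepsilon^2$, $V(t):=V_e(x(t))$, $V_k:=V(T_k)$, and $d_k:=d(T_k)$. Note that $L\ge1$.

*Step 1: The trajectory stays in $\Omega$.* Suppose that $V_k\le v/2$, as holds for $k=0$. For small $\nu_0$, (8) gives $V\le V_k+v/4$ in the next round, up to and including any first time at which $V\ge v$. So there is no such time. Now (8), Lemma 3, and (9) give

$$V_{k+1}\le V_k-cd_k^2+C\nu,\qquad d_k\ge cV_k. \tag{21}$$

If $V_k\ge v/4$, then $V_{k+1}\le V_k$ for small $\nu_0$. Otherwise, $V_{k+1}\le V_k+v/4\le v/2$. The claim follows by induction.

*Step 2: Fast relaxation.* We show that there is a constant integer $n$ with

$$d_{k+n}\le\tfrac14d_k+C(V_k+\nu)\qquad(k\ge0). \tag{22}$$

Choose a small $\theta$ with its $\gamma$ from Lemma 4, then $n:=\lceil\theta^{-2}\rceil$, and then a small $\gamma'>0$. By Lemma 5, $d\le C_2(d_k+n\nu)$ on $[T_k,T_{k+n}]$. This gives (22) if $V_k+\nu\ge\gamma'd_k$.

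Otherwise, (9) implies $0<d_k\le C\gamma'$. Put $\rho:=2C_2d_k$. If $\gamma'$ is small enough, then (8), (9), and Lemma 5 give, on $[T_k,T_{k+n}]$,

$$d\le\rho\le\gamma,\qquad n\nu+\|x_Z\|+D(T_k,T_{k+n})\le Cn\gamma'\rho\le\gamma\rho .$$

Lemma 4(b) yields $\int r^21_{\{r>\theta\rho\}}\le C\rho^2$ over this interval. On one of its $n$ rounds, therefore,

$$\int r\,1_{\{r>\theta\rho\}}\le\frac{C\rho}{n\theta}\le C\theta\rho .$$

Lemma 3 with $\eta=\theta\rho$ gives $d\le C\theta\rho$ on that round. Lemma 5 then gives $d_{k+n}\le C\theta d_k$, where $C$ is independent of $\theta$. A small $\theta$ proves (22).

Iterating (22), and using Lemma 5 for the remaining rounds, we obtain a constant $C_3\ge1$ with

$$d(t)\le C_3\Big(d_k+\sup_{[T_k,t]}V+\nu\Big)\qquad(t\ge T_k). \tag{23}$$

*Step 3: Halving the error.* We claim that there are constants $b_0>0$ and $K\ge1$ with the following property. If $b>0$, $K\nu\le b\le b_0$, and $d_k\le b$, then some $k'$ satisfies

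$$k<k'\le k+C/b,\qquad d_{k'}\le b/2,\qquad d\le Cb\ \text{ on }[T_k,T_{k'}]. \tag{24}$$

If $Z=\emptyset$, then $V_k\le Cb^2$, and (22) and Lemma 5 prove this with $k'=k+n$.

Let $Z\ne\emptyset$. By (9), $V_k\le C_4b$. Put $\rho:=2C_3(C_4+2)b$. Choose a new small $\theta<1/(4C_3)$ with its $\gamma$, and consider the $n_1:=\lceil\theta^{-2}\rho^{-1}\rceil$ rounds after $T_k$. For $\rho\le1$, (8) bounds their total dissipation by

$$D\le C(b+n_1\nu)\le C\left(b_0+\theta^{-2}K^{-1}\right).$$

Take $b_0$ so small and $K$ so large that $\rho\le\gamma$, $\varepsilon\le\gamma\rho$, $D\le1$, and the last term of (12) is at most $\theta\rho$.

Let $t$ lie in these rounds, and suppose that $d\le\rho$ on $[T_k,t)$. Lemma 4(a) gives $V\le C_4b+2\theta\rho$ on $[T_k,t]$, so (23) gives $d(t)\le\rho/2+2C_3\theta\rho<\rho$. Thus $d$ never reaches $\rho$ in these rounds.

Lemma 4(a) now applies to their union and yields

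$$\int r\,1_{\{r>\theta\rho\}}+D\le C/\theta .$$

One round contributes at most $C/(\theta n_1)\le C\theta\rho$ to this sum. At its end, Lemma 3 gives $d\le C\theta b$, with $C$ independent of the new $\theta$. A small $\theta$ proves (24).

*Step 4: Conclusion.* Summing (21) gives $\min_{k<k_1}d_k^2\le C(1/k_1+\nu)$ for every $k_1\ge1$. For small $\nu_0$, we therefore have $K\nu\le b_0$ and $d_{k_0}\le b_0$ for some $k_0\le C$. Before $T_{k_0}$, (20) follows from boundedness.

From $T_{k_0}$ on, apply (24) successively with $b_l:=\max\{2^{-l}b_0,K\nu\}$, $l=0,1,\dots$. During stage $l$, we have $d(t)\le Cb_l$. If $b_l=K\nu$, this implies (20). Otherwise, $b_l=2^{-l}b_0$ and

$$N(t)\le k_0+C\sum_{l'\le l}1/b_{l'}\le C/b_l ,$$

while $N(t)\le k_0+n(l+1)$ if $Z=\emptyset$. Hence $b_l\le C\psi(N(t))$, which proves (20). $\square$

## 4. Discretization

Under subset balance, the step (2) reads

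$$x_j'=x_j\Big(\frac1{a_j^m}\sum_{i\in B^m}A_{ij}\frac{\tilde y_i}{(Ax)_i}\Big)^{h},$$

which is the power-based OS-EM iteration [3, 4]. Theorems 6 and 7 thus cover this iteration, in any order of the subsets, for powers at most one. For $h=1$, a round ends as soon as every subset has been used.

If each $A^m$ computes a marginal of a table, the subsets are balanced and $h=1$ gives iterative proportional fitting. Suppose that the prescribed marginals are positive and are attained by a nonnegative table on the initially positive cells. Then (18) gives the error $O(1/N)$ for any number of marginals fitted in any order. For two alternating marginals, this is the order proved in [10], where the constants are explicit.

Powers greater than one can be treated near a solution.

**Proposition 8.** *Let $1<\bar h<2$. There is $v_0>0$, depending only on $y$ and $\bar h$, such that Theorems 6 and 7 hold for step sizes $0<h_n\le\bar h$, provided that $V_e(x^0)\le v_0$ for some $e\in S$. The constants may also depend on $\bar h$.*

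*Proof.* Let $\omega:=\|w^m\|_\infty$. For $0\le\alpha\le\bar h$ and $|\log R|\le\omega$, Taylor's formula gives

$$R^\alpha-1\le\alpha(R-1)+\tfrac12\alpha(\bar h-1)\exp(2\omega)(R-1)^2.$$

By Jensen's inequality and Taylor's formula,

$$\sum_ja_j^mx_j(R_j^m-1)^2\le\sum_{i\in B^m}\frac{(\tilde y_i-(Ax)_i)^2}{(Ax)_i}\le2\exp(\omega)\,\mathrm{KL}(\tilde y^m,A^mx).$$

Choose $\omega_0>0$ with $(\bar h-1)\exp(3\omega_0)\le\bar h/2$. For $\omega\le\omega_0$, the proof of Lemma 2 now gives (5) with its KL term multiplied by $1-\bar h/2$. In particular, (7) holds.

Choose $v_0$ so that $\mathrm{KL}(y,u)\le2v_0$ implies $\|\log y-\log u\|_\infty\le\omega_0/2$. The log-sum inequality gives $\mathrm{KL}(y,Ax)\le V_e(x)$. For exact data, induction then shows that $V_e\le v_0$ and $\omega\le\omega_0$ at every step. For Theorem 7, take $v=2v_0$ and decrease $\nu_0$, so that $\omega\le\omega_0$ on $\Omega$. In Lemma 4, $\omega\le C\gamma\le\omega_0$.

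Outside Lemma 2, the proofs use only that the step sizes are bounded. They therefore apply with $0<h\le\bar h$. $\square$

The value two cannot be included. For balanced subsets, exact data, a positive solution $e$, and $h=2$, the iteration started at $\lambda e$ alternates between $\lambda e$ and $\lambda^{-1}e$.

## 5. Examples

This section shows that each term of (20) is needed. For the term $\varepsilon$, take $\tilde y=(1+\varepsilon/\|y\|)y$. By Theorem 6, the trajectory converges to $(1+\varepsilon/\|y\|)e$.

The order $1/N$ cannot be improved for any problem without a positive solution.

**Proposition 9.** *If $Z\ne\emptyset$ and $\varepsilon=0$, every trajectory satisfies $\limsup_{t\to\infty}t\,d(t)>0$. If the rounds are all completed and have bounded length, then also $\limsup_{t\to\infty}N(t)\,d(t)>0$.*

*Proof.* Fix $j\in Z$, and let $G(t):=\int_0^td$. Since $d\ge x_j$ and $r\le Cd$, (3) gives $G'\ge x_j^0\exp(-CG)$ almost everywhere. Thus $CG(t)\ge\log(1+Cx_j^0t)$, which excludes $d(t)=o(1/t)$. For rounds of length at most $L$, we have $N(t)\ge t/L-1$. $\square$

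The term $L\varepsilon^2$ occurs even with balanced subsets, a positive image, and constant noise. Let

$$A^1=A^2=\begin{pmatrix}1&1/2&0\\0&1/2&1\end{pmatrix},$$

let $A^3$ be the $3\times3$ identity, and let $e=(1,1,1)^\top$ and $\kappa_j^m\equiv1$. For $0<\mu\le1/10$, take

$$\tilde y^1=\tfrac32(\exp\mu,\exp(-\mu))^\top,\qquad\tilde y^2=\tfrac32(\exp(-\mu),\exp\mu)^\top,\qquad\tilde y^3=e.$$

Then $\varepsilon:=\|\tilde y-y\|\le4\mu$. Activate the subsets for one time unit each, in the following periodic order: the pair $1,2$ is repeated $n\ge1$ times and is followed by $3$. The rounds have length $L=2n+1$.

**Proposition 10.** *In this example, every solution of (1) satisfies*

$$\limsup_{t\to\infty}\|x(t)-e\|\ge\min\left\{\tfrac12,\,10^{-4}L\varepsilon^2\right\}.$$

*Proof.* While subset 1 or 2 is active, let $w_1,w_2$ be its two logarithmic residuals, and put $\chi:=(w_1-w_2)/2$. The derivatives of $\log x_1$, $\log x_2$, and $\log x_3$ are

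$$w_1,\qquad\log\frac{\exp w_1+\exp w_2}2,\qquad w_2 .$$

Hence $G:=\log x_2-\frac12\log(x_1x_3)$ satisfies $dG/dt=\log\cosh\chi\ge0$.

All three derivatives lie between $w_1$ and $w_2$, and so does the logarithmic derivative of each element of $A^1x$. Therefore $|d\chi/dt|\le|\chi|$ between switches. At a switch from 1 to 2, $\chi$ jumps by $-2\mu$, so $|\chi|\ge\mu$ on one side of the switch. It follows that $|\chi|\ge\mu/3$ throughout the unit interval on that side.

Since $\log\cosh(\mu/3)\ge\mu^2/20$, the function $G$ increases by at least $n\mu^2/20$ during the first $2n$ time units of every round. So $|G|\ge n\mu^2/40$ at some time in every round. If $\|x-e\|\le1/2$, then $|G|\le4\|x-e\|$. The claim follows from $n\ge L/3$ and $\mu\ge\varepsilon/4$. $\square$

## 6. Concluding Remarks

We have extended the stability theorem for the continuous OS-EM system to error bounds that are uniform in the switching signal. For exact projections, the bound depends on the signal only through the number of completed rounds, even when the solution is not unique or has zero pixels. For a unique solution and small noise, the lengths of the rounds enter through the single term $L\varepsilon^2$. The limiting error tends to zero when $L\varepsilon^2\to0$, whereas Proposition 10 shows that it can stay bounded away from zero when $L$ is of order $\varepsilon^{-2}$.

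Our constants come partly from compactness and are not explicit. The results do not cover unbalanced subsets without rescaling, noisy problems with several exact solutions, or powers greater than one from arbitrary initial images.

## References

[1] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Transactions on Medical Imaging*, vol. 1, no. 2, pp. 113–122, 1982.

[2] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Transactions on Medical Imaging*, vol. 13, no. 4, pp. 601–609, 1994.

[3] D. Hwang and G. L. Zeng, "Convergence study of an accelerated ML-EM algorithm using bigger step size," *Physics in Medicine and Biology*, vol. 51, no. 2, pp. 237–252, 2006.

[4] K. Tateishi, Y. Yamaguchi, O. M. Abou Al-Ola, and T. Yoshinaga, "Continuous analog of accelerated OS-EM algorithm for computed tomography," *Mathematical Problems in Engineering*, vol. 2017, 2017.

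[5] C. L. Byrne, "Accelerating the EMML algorithm and related iterative algorithms by rescaled block-iterative methods," *IEEE Transactions on Image Processing*, vol. 7, no. 1, pp. 100–109, 1998.

[6] C. Byrne, "Block-iterative algorithms," *International Transactions in Operational Research*, vol. 16, no. 4, pp. 427–463, 2009.

[7] M. Haltmeier, A. Leitão, and E. Resmerita, "On regularization methods of EM-Kaczmarz type," arXiv:0810.3619, 2008.

[8] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework," arXiv:2610.16335, 2026.

[9] V. Kostic and S. Salzo, "The method of Bregman projections in deterministic and stochastic convex feasibility problems," arXiv:2101.01704, 2021.

[10] G. Wang, "Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis," arXiv:2606.28973, 2026.

[11] P. Jouan and S. Naciri, "Convergence rate of nonlinear switched systems," arXiv:1511.01737, 2015.

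[12] B. Kirchheim, E. Kopecká, and S. Müller, "Monotone curves," *Mathematische Annalen*, vol. 351, pp. 81–93, 2011.

[13] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.

[14] R. Meshulam, "On products of projections," *Discrete Mathematics*, vol. 154, pp. 307–310, 1996.

[15] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553, 2025.

[16] G. Craciun, "Toric differential inclusions and a proof of the global attractor conjecture," arXiv:1501.02860, 2015.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[18] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and Its Applications*, vol. 112, pp. 189–193, 1989.

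[19] M. J. Todd, "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Operations Research*, vol. 38, no. 6, pp. 1006–1018, 1990.
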